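# Rounding the Held–Karp Relaxation of a Multiple Depot, Multiple Travelling Salesman Problem with Legs of Two Edges

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Suppose $k$ vehicles travel from $k$ depots to $k$ freely assigned final locations, each visiting at least one destination and together visiting every destination once. Rathinam and Sengupta gave a Held–Karp relaxation of this problem that is valid for all symmetric costs, and an approximation algorithm that needs the triangle inequality. This paper asks what the relaxation guarantees without that inequality. For any $k$ and any nonnegative symmetric costs, every feasible point can be rounded in polynomial time to routes in which each leg is spanned by at most two edges of the point's support. These edges, counted with multiplicity, cost at most four times as much as the point. For metric costs this gives a 2-approximation for minimizing the longest leg, which is best possible unless P=NP. If the triangle inequality holds up to a factor $\tau\ge1$, it gives a $4\tau$-approximation for the total cost, and the integrality gap lies between $2\tau$ and $4\tau$ for every $k\ge2$.**

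## I. Introduction

A fleet of unmanned aerial vehicles has to monitor a set of sites and then land, one vehicle at each of several airfields. Total distance is not always the right measure of such a plan. A vehicle that recharges at every site is limited by its longest leg. A cost that measures risk may violate the triangle inequality, so that skipping many sites in one shortcut is expensive.

Rathinam and Sengupta [1] extended the Held–Karp bound [2] to this multiple vehicle, multiple depot problem (**MVMDP**), with risk costs as one motivation. Their 2-approximation algorithm, however, assumes metric costs and takes shortcuts of any length. This leaves three questions:

i. Does every fractional solution of their relaxation yield routes whose shortcuts skip at most one vertex each?

ii. How well can the longest leg be minimized?

iii. How quickly does their lower bound deteriorate as the triangle inequality is relaxed?

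For $\tau\ge1$, the costs are called *$\tau$-metric* if every triangle $u,v,w$ satisfies

$$C_{uv}\le\tau\,(C_{uw}+C_{wv}).\tag{1}$$

Metric costs have $\tau=1$, and $q$-th powers of distances have $\tau=2^{q-1}$ for $q\ge1$. For a single tour, the following algorithms are available:

- A 2-approximation for the longest leg under metric costs [4], [5].
- Approximations for the total $\tau$-metric cost with factors $4\tau$ (Bender and Chekuri [6]) and $3(\tau+\tau^2)/4$ (Mömke [7]).

The factors 2 and $4\tau$ rest on Fleischner's theorem that the square of a 2-connected graph is Hamiltonian [3]. That theorem does not control the order in which the cycle meets depots and final locations. Cutting the cycle can therefore produce routes from one depot to another.

For many vehicles, progress has concerned the total metric cost. Yang and Liu [8] obtained $2-1/(2k+1)$ for paths with freely assigned terminals. Zhao, Liu and Xiao [9] obtained $1+1/\sqrt2$ for closed tours, and Alimi and Ruderer [10] obtained 1.8833 for prescribed terminal pairs. We know of no earlier treatment of questions i–iii. Applying Sekanina's theorem on cubes of trees [11] to the forest of [1] gives legs of three edges. This yields only a factor of 3 for the longest metric leg, and factors of order $\tau^2$ under (1).

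This paper proves the following, with the number of vehicles part of the input:

- A positive answer to question i, with total cost at most four times that of the fractional solution, for all nonnegative symmetric costs.
- A $2\tau$-approximation for the longest leg under $\tau$-metric costs. This is optimal unless P=NP.
- A $4\tau$-approximation for the total $\tau$-metric cost, and an integrality gap between $2\tau$ and $4\tau$ for each $k\ge2$. The gain is the linear dependence on $\tau$. At $\tau=1$ the algorithm of [1] is better.

Several ideas are borrowed. Choosing the best tree in a decomposition of a fractional solution follows An, Kleinberg and Shmoys [12]. Keeping only the terminal-to-terminal paths of the trees follows [13], [10]. Combining a cheap 2-connected subgraph with Fleischner's theorem is the plan of [6]. Two ingredients are new. Lemma III.3 is a version of Fleischner's theorem with many roots, whose ear argument builds on Říha [14] and Alstrup et al. [15]. Lemma VI.2 is a 2-connectivity counterpart of the bridge lemmas for spanning forests in [16], [17], [10].

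## II. Formulation of the Problems

Let $V$ be a set of $n$ destinations, $S$ a set of $k\le n$ depots and $F$ a set of $k$ final locations. The graph $G$ has vertex set $S\cup V\cup F$ and contains every edge with at least one end in $V$. The edge costs $C_{uv}=C_{vu}$ are nonnegative, and rational whenever running times are discussed. We write $C(\cdot)$ for the total cost of a subgraph or a vector.

A *solution* consists of $k$ disjoint paths from $S$ to $F$ that cover all vertices. Its edges are called *legs*. No edge joins $S$ to $F$, so every path contains a destination.

**Problem II.1:** Find a solution of minimum total cost $C_{opt}$.

**Problem II.2:** Find a solution whose most expensive leg has minimum cost $\beta_{opt}$.

A *constrained forest* is a spanning forest of $G$ in which every tree contains exactly one vertex of $S$ and exactly one of $F$. These forests are the common bases of the graphic matroids of $G/S$ and $G/F$. By Edmonds' matroid intersection theorem, as used in [1], the feasible region of the relaxation in [1] is

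$$P=\left\{x\in\operatorname{conv}\{\text{constrained forests}\}:\ \begin{array}{ll}x(\delta(v))=2,& v\in V\\ x(\delta(v))=1,& v\in S\cup F\end{array}\right\},\tag{2}$$

where $\delta(v)$ is the set of edges at $v$. Put $C_{lp}=\min_{x\in P}C(x)$, and let $G_x$ be the graph of the edges with $x_e>0$.

Weighted matroid intersection and the ellipsoid method [18] allow us to optimize over $P$ in polynomial time. They also allow us to write a rational $x\in P$ as a convex combination of polynomially many constrained forests.

The $k$ paths from $S$ to $F$ in a constrained forest $T$ are its *trunks*. Let $L(T)$ be their union, and let $R(T)$ be the set of trunk vertices outside $F$.

A graph $H$ is *2-rooted* at a nonempty vertex set $R$ if, for every vertex $w$, every component of $H-w$ meets $R$. This property persists when $R$ is enlarged. The following theorem is proved in the appendix.

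**Theorem II.1:** Given a rational $x\in P$, one can find in polynomial time a constrained forest $T\subseteq G_x$ and a graph $H\subseteq G_x$ with vertex set $S\cup V$, such that $H$ is 2-rooted at $R(T)$ and

$$C(L(T))+2\,C(H)\le4\,C(x).$$

It matters that $H$ avoids $F$. The algorithm below makes an excursion from each root and returns to the trunk through the next trunk edge. A final location has no next edge.

## III. Upper Bounds

The algorithm for rounding $x\in P$ is as follows.

i. Find $T$ and $H$ as in Theorem II.1.

ii. Build the multigraph $\Gamma$ of Lemma III.3, which has one edge for each destination off the trunks. Partition its edges into trails, one for each vertex of $R(T)$.

iii. Follow each trunk. After each vertex of $R(T)$, insert the destinations that label its trail.

**Theorem III.1:** For any nonnegative symmetric costs and any rational $x\in P$, the algorithm finds in polynomial time a solution and, for each leg $uv$, a path from $u$ to $v$ in $G_x$ with at most two edges. The costs of these paths sum to at most $4\,C(x)$.

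The proof uses three lemmas. An *$R$-ear* is a path with two distinct ends in $R$ and at least one inner vertex, all inner vertices being outside $R$. If $H$ is 2-rooted at $R$, then by Menger's theorem every vertex outside $R$ lies on an $R$-ear.

**Lemma III.1:** Suppose $H$ is 2-rooted at $R$ and loses this property when any edge is deleted. Then every component $Z$ of $H-R$ contains a vertex of degree two in $H$.

*Proof:* Start with $R_0=R$. While $Z\not\subseteq R_i$, choose an $R_i$-ear through a vertex of $Z\setminus R_i$, and add its inner vertices to obtain $R_{i+1}$. These inner vertices all lie in $Z$.

Now delete every edge that meets $Z$ and lies on no chosen ear. For any $w$, an inner vertex $v\ne w$ of a chosen ear can reach an end of that ear while avoiding $w$. By induction on $i$, it can reach $R$ while avoiding $w$. The other components of $H-R$ are unaffected, so the graph is still 2-rooted at $R$.

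Hence no edge was deleted, and the inner vertices of the last ear have degree two. ■

**Lemma III.2:** Let $w_0,\dots,w_t$ be a path and let $J\subseteq\{w_1,\dots,w_t\}$ have odd size. Put $e_{w_t}=w_{t-1}w_t$. One can choose

$$e_{w_i}\in\{w_{i-1}w_i,\ w_{i-1}w_{i+1}\},\qquad 1\le i<t,$$

so that $e_{w_1},\dots,e_{w_t}$ form a spanning tree on $\{w_0,\dots,w_t\}$ whose vertices of odd degree are $J\cup\{w_0\}$.

*Proof:* Make the choices for $i=1,\dots,t-1$ in order. The vertex $w_i$ will be an end of $e_{w_{i+1}}$ and of no later edge. So one of the two choices of $e_{w_i}$ gives $w_i$ the required parity.

The vertex $w_0$ has degree one, and the parity of $w_t$ is then correct because $|J|+1$ is even. Every vertex other than $w_t$ is joined to a later vertex, so the $t$ edges form a tree. ■

Denote this tree by $\mathrm{Tree}(w_0,\dots,w_t;J)$. Say that $a$ is *near* $v$ if $a=v$ or $av$ is an edge of $H$. In the next lemma, an edge $e_v=ab$ means that a vehicle will reach $v$ by way of one of $a,b$ and leave by way of the other.

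**Lemma III.3:** Let $H$ be 2-rooted at $R=K\cup Q$, where $K\cap Q=\emptyset$. In polynomial time one can find a loopless multigraph $\Gamma$ on the vertices of $H$, with exactly one edge $e_v$ for each $v\notin R$, and for each $r\in Q$ a path $\Pi_r$ in $\Gamma$ from some vertex $g_r$ to $r$ (possibly without edges), such that:

i. Both ends of $e_v$ are near $v$, and $g_r$ is near $r$.

ii. The paths $\Pi_r$ are edge-disjoint. After their edges are removed, every vertex outside $K$ has even degree.

iii. Every component of $\Gamma$ that has an edge meets $R$.

*Proof:* We use induction on the number of vertices outside $K$. The *parity* of a vertex will mean the parity of its degree after the edges of the paths $\Pi_r$ are removed. If all vertices are in $R$, take no edges and put $g_r=r$. Otherwise, delete edges of $H$ until Lemma III.1 applies.

Suppose first that no component of $H-R$ has a neighbour in $K$. Move any $r\in Q$ to $K$ and apply induction. By i, the original vertices of $K$ are isolated in $\Gamma$. Thus every vertex other than $r$ is even, and so $r$ is even too. Put $g_r=r$.

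Now let $Z$ be a component of $H-R$ with a neighbour in $K$. Take an $R$-ear through a vertex $y\in Z$ of degree two. If neither end is in $K$, follow a path from $K$ through $Z$ until it first meets the ear. Use this path to replace one side of the ear, keeping $y$. In either case we have an $R$-ear

$$u_0,u_1,\dots,u_m,u_{m+1},\qquad u_{m+1}\in K,\quad y=u_j.$$

Apply induction with $K'=K\cup\{u_0,\dots,u_m\}$ and $Q'=Q\setminus\{u_0\}$, obtaining $\Gamma'$. The vertex $y$ and both its neighbours are in $K'$, so $y$ is isolated in $\Gamma'$. Let $O$ be the set of odd vertices among $u_1,\dots,u_m$.

It remains to add $e_{u_1},\dots,e_{u_m}$. We give two constructions, each of which makes $u_1,\dots,u_m$ even. If $u_0\in Q$, we put $g_{u_0}=u_0$ unless stated otherwise.

*Construction A, which changes the parity of $u_0$.*

- If $|O|$ is odd, add $\mathrm{Tree}(u_0,\dots,u_m;O)$.
- If $|O|$ is even and positive, let $u_i$ be the first vertex of $O$. Add $\mathrm{Tree}(u_0,\dots,u_i;\{u_i\})$ and $\mathrm{Tree}(u_{m+1},\dots,u_{i+1};O\setminus\{u_i\})$.
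- If $O=\emptyset$, put $e_{u_i}=u_{i-1}u_i$ for $i<j$, $e_y=u_{j-1}u_{j+1}$, and $e_{u_i}=u_iu_{i+1}$ for $i>j$. These edges form a path from $u_0$ to $u_{m+1}$ that omits only $y$.

*Construction B, for $u_0\in Q$, which preserves the parity of $u_0$.*

- If $|O|$ is odd, add $\mathrm{Tree}(u_{m+1},\dots,u_1;O)$.
- If $|O|$ is even, add $\mathrm{Tree}(u_0,\dots,u_m;O\triangle\{u_1\})$. Put $g_{u_0}=u_1$, and let $\Pi_{u_0}$ be the path from $u_1$ to $u_0$ in this tree. The remaining edges of the tree have odd degree exactly at $O$.

If $u_0\in K$, use A. If $u_0\in Q$, use the construction that leaves $u_0$ even. The parity of $u_{m+1}\in K$ is unconstrained, so i and ii hold.

In every case, each inner vertex of the ear is either connected to $u_0$ or $u_{m+1}$ by the new edges, or is $y$ and remains isolated. Hence iii follows from the same property of $\Gamma'$. Each step takes polynomial time and makes one recursive call. ■

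*Proof of Theorem III.1:* Apply Lemma III.3 with $K=\emptyset$ and $Q=R=R(T)$. After the edges of the paths $\Pi_r$ are removed, every component that has an edge has an Euler circuit. By property iii, and because $r$ lies on $\Pi_r$, this circuit shares a vertex with some $\Pi_r$. Splice it in there. We obtain trails $\Pi'_r$ from $g_r$ to $r$ that partition the edges of $\Gamma$.

Let $\sigma(r)$ list the vertices $v$ in the order in which the edges $e_v$ occur on $\Pi'_r$. Replace each trunk $r_0,\dots,r_m,r_{m+1}$, where $r_0\in S$ and $r_{m+1}\in F$, by the route

$$r_0,\ \sigma(r_0),\ r_1,\ \sigma(r_1),\ \dots,\ r_m,\ \sigma(r_m),\ r_{m+1}.$$

Every vertex occurs exactly once in these routes. All inner vertices of a route are destinations, and $r_1$ is one of them. So the routes form a solution.

For each leg $uv$ choose a vertex $a$ as follows:

- If $v=r_{i+1}$, take $a=r_i$.
- If $u=r_i$ and $v$ is the first vertex of $\sigma(r_i)$, take $a=g_{r_i}$.
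- If $u,v$ are consecutive in $\sigma(r_i)$, take the vertex of $\Pi'_{r_i}$ between $e_u$ and $e_v$.

Then $a$ is equal or adjacent in $G_x$ to each of $u$ and $v$. Thus $u,a,v$ gives a path of at most two edges.

The steps from $a=r_i$ to $r_{i+1}$ use each trunk edge once. Every other step either joins a vertex $v\notin R$ to an end of $e_v$, or joins a root $r$ to $g_r$, and each such step occurs at most once. Since $\Gamma$ is loopless, an edge of $H$ is used in this way at most once on behalf of each of its ends. The total cost is at most $C(L(T))+2C(H)\le4C(x)$. ■

**Theorem III.2:** For $\tau$-metric costs and any number of vehicles, one can find in polynomial time:

i. a solution of total cost at most $4\tau\,C_{lp}\le4\tau\,C_{opt}$;

ii. a solution in which every leg costs at most $2\tau\,\beta_{opt}$.

*Proof:* By (1), a leg costs at most $\tau$ times its path in Theorem III.1. For i, round an optimal point of $P$.

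For ii, find the least edge cost $\beta$ such that some $x\in P$ uses only edges of cost at most $\beta$. Every solution belongs to $P$, so $\beta\le\beta_{opt}$. Round this $x$. ■

## IV. Lower Bounds

We first determine the quality of the Held–Karp bound to within a factor of two. Let $\gamma_k(\tau)$ be the supremum of $C_{opt}/C_{lp}$ over all $\tau$-metric instances with $k$ vehicles and $C_{lp}>0$.

**Theorem IV.1:** For every $k\ge2$ and $\tau\ge1$,

$$2\tau\le\gamma_k(\tau)\le4\tau.$$

*Proof:* The upper bound follows from the proof of Theorem III.2. For the lower bound, write $S=\{s_1,\dots,s_k\}$ and $F=\{f_1,\dots,f_k\}$, and place the vertices on a line:

- At each point $i=0,\dots,m$, place a destination $v_i$.
- At $0$, also place $s_1,f_1$ and destinations $a,a'$.
- At $m$, also place $s_2,f_2$ and destinations $b,b'$.
- For $3\le i\le k$, place $s_i,f_i$ and a destination $d_i$ at $0$.

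Let the costs be the distances raised to the power $q=1+\log_2\tau$. They satisfy (1).

Define two constrained forests. Both contain the path $v_0\cdots v_m$ and the trunks $s_id_if_i$ for $i\ge3$. The first has the further trunks $s_1av_0a'f_1$ and $s_2bb'f_2$. The second has $s_1aa'f_1$ and $s_2bv_mb'f_2$.

Each of $v_0,v_m$ has degree three in one forest and degree one in the other. All other degrees are as in (2). So the average of the forests lies in $P$, and $C_{lp}\le m$.

An even number of vertices of $S\cup F$ lie to the left of each interval $(i,i+1)$, $0\le i<m$. A solution therefore crosses each such interval an even number of times. At most one interval is not crossed, since destinations between two uncrossed intervals would lie on no route. Hence the lengths of the $m+2k+3$ legs sum to at least $2(m-1)$. By convexity,

$$C_{opt}\ge(m+2k+3)\left(\frac{2(m-1)}{m+2k+3}\right)^{q}.$$

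After division by $m$, the right side tends to $2^q=2\tau$. ■

*Remark:* For metric costs, the algorithm of [1] pays at most twice the cost of a cheapest constrained forest, and hence at most $2C_{lp}$. So $\gamma_k(1)=2$ for every $k\ge2$.

The usual reduction for a single tour [4], [5] shows that the bound for Problem II.2 cannot be improved.

**Theorem IV.2:** Fix $k\ge1$, a rational $\tau\ge1$ and $\epsilon>0$. Unless P=NP, Problem II.2 with $\tau$-metric costs has no polynomial-time $(2\tau-\epsilon)$-approximation.

*Proof:* Take a graph on at least three vertices in which a Hamiltonian path between nonadjacent vertices $s_1$ and $f_1$ is sought. Its other vertices are destinations. Add disjoint paths $s_id_if_i$ for $2\le i\le k$, with new destinations $d_i$.

Give all these edges cost 1, and all other edges of $G$ cost $2\tau$. Then (1) holds. We have $\beta_{opt}=1$ if the Hamiltonian path exists, and $\beta_{opt}=2\tau$ otherwise. ■

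## V. Conclusions

Every point of the Held–Karp relaxation of the MVMDP can be rounded to routes whose legs span at most two edges of its support. For $\tau$-metric costs and any number of vehicles, this settles the approximability of the longest leg. For $k\ge2$ it also shows that the integrality gap is $\Theta(\tau)$. We do not know whether the gap is exactly $2\tau$ when $\tau>1$. Our method uses the free assignment of final locations and does not cover prescribed pairs.

## References

[1] Rathinam, S., and Sengupta, R., "Lower and upper bounds for a symmetric multiple depot, multiple travelling salesman problem," Research Report UCB-ITS-RR-2006-2, 2006.

[2] Held, M., and Karp, R. M., "The traveling-salesman problem and minimum spanning trees," *Operations Research*, vol. 18, 1970.

[3] Fleischner, H., "The square of every two-connected graph is Hamiltonian," *J. Combin. Theory B*, vol. 16, 1974.

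[4] Parker, R. G., and Rardin, R. L., "Guaranteed performance heuristics for the bottleneck travelling salesman problem," *Oper. Res. Lett.*, vol. 2, 1984.

[5] Hochbaum, D. S., and Shmoys, D. B., "A unified approach to approximation algorithms for bottleneck problems," *J. ACM*, vol. 33, 1986.

[6] Bender, M. A., and Chekuri, C., "Performance guarantees for the TSP with a parameterized triangle inequality," *Inform. Process. Lett.*, vol. 73, 2000.

[7] Mömke, T., "An improved approximation algorithm for the traveling salesman problem with relaxed triangle inequality," *Inform. Process. Lett.*, vol. 115, 2015.

[8] Yang, Y., and Liu, Z., "Approximating the multiple-depot multiple-terminal Hamiltonian path problem," *Discrete Optimization*, vol. 34, 2019.

[9] Zhao, J., Liu, Y., and Xiao, M., "A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem," arXiv:2609.19537, 2026.

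[10] Alimi, M., and Ruderer, M., "Improved approximation algorithms for multi-path TSP and ordered TSP," arXiv:2611.29809, 2026.

[11] Sekanina, M., "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, no. 412, 1960.

[12] An, H.-C., Kleinberg, R., and Shmoys, D. B., "Improving Christofides' algorithm for the s-t path TSP," *J. ACM*, vol. 62, 2015.

[13] Alimi, M., Dahlmeier, N., Mömke, T., Pabst, P., and Vargas Koch, L., "Approximating graphic multi-path TSP and graphic ordered TSP," preprint, 2025.

[14] Říha, S., "A new proof of the theorem by Fleischner," *J. Combin. Theory B*, vol. 52, 1991.

[15] Alstrup, S., Georgakopoulos, A., Rotenberg, E., and Thomassen, C., "A Hamiltonian cycle in the square of a 2-connected graph in linear time," *Proc. SODA*, 2018.

[16] Byrka, J., Grandoni, F., Rothvoß, T., and Sanità, L., "Steiner tree approximation via iterative randomized rounding," *J. ACM*, vol. 60, 2013.

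[17] Böhm, M., Friggstad, Z., Mömke, T., and Spoerhase, J., "Approximating traveling salesman problems using a bridge lemma," *Proc. SODA*, 2025.

[18] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[19] Frank, A., and Tardos, É., "An application of submodular flows," *Linear Algebra Appl.*, vol. 114/115, 1989.

[20] Frank, A., "Rooted k-connections in digraphs," *Discrete Appl. Math.*, vol. 157, 2009.

## VI. Appendix

### A. Rooted Connectivity and Its Polyhedron

Let $D$ be a digraph, possibly with parallel arcs, and let $V\subseteq N$ be sets of its vertices. A *pair* is $X=(U,W)$ with $\emptyset\ne U\subseteq V$ and $W\subseteq N\setminus U$. Its *inner set* is $U$, its *outer set* is $U\cup W$, and its *requirement* is $p(X)=2-|W|$. We say that $X$ contains a vertex, or meets or avoids a set, if $U$ does.

An arc *enters* $X$ if its head is in $U$ and its tail is outside $U\cup W$. For a vector or multiset $z$ on the arcs, $d_z(X)$ is its total value on the arcs entering $X$.

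Write $Y\preceq X$ if the inner and outer sets of $Y$ are contained in those of $X$. If the inner sets of $X$ and $Y$ intersect, define $X\wedge Y$ by intersecting the inner sets and the outer sets, and $X\vee Y$ by taking their unions. Counting vertices and checking each arc gives, for $z\ge0$,

$$\begin{aligned}p(X)+p(Y)&=p(X\wedge Y)+p(X\vee Y),\\ d_z(X)+d_z(Y)&\ge d_z(X\wedge Y)+d_z(X\vee Y).\end{aligned}\tag{3}$$

We use the following case of the integrality theorem for covering intersecting supermodular bi-set functions.

**Theorem VI.1** (Frank and Tardos [19], Frank [20])**:** The polyhedron $\{z\ge0:\ d_z(X)\ge p(X)\text{ for all pairs }X\}$ is the convex hull of its integer points.

An *$R$-cover* is a multiset $A$ of arcs with $d_A(X)\ge p(X)$ for every pair $X$ that avoids $R$. A *cover* is an $\emptyset$-cover. Given nonnegative arc costs $C$, let $\phi(R)$ be the least cost of an $R$-cover, or $\infty$ if there is none.

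A cheapest $R$-cover can be found in polynomial time. Indeed, Theorem VI.1 applies with $V\setminus R$ in place of $V$. Only the constraints with $|W|\le1$ matter, and they can be separated by minimum cuts.

### B. Proof of Theorem II.1

Write $x$ as a convex combination of polynomially many constrained forests with positive coefficients. Let $T$ be a random forest with this distribution, and put $L=L(T)$ and $R=R(T)$. Call the edges of $T$ outside $L$ *branch edges*. A vertex of $F$ has degree at least one in every forest and expected degree one. So it never meets a branch edge.

Put $N=S\cup V$. Let $D$ have an arc $uv$ of cost $C_{uv}$ whenever $u\in N$ and $v\in V$ are adjacent in $G_x$. Direct the trunks from $S$ to $F$, and set

$$z_{uv}=\Pr[uv\text{ is a branch edge}]+\Pr[\text{a trunk contains the arc }uv].$$

A branch edge is counted in at most two directions and a trunk edge in at most one. Hence

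$$C(z)\le2\,C(x)-\mathbb E\,C(L).\tag{4}$$

The degree constraints of (2) give the following inequality.

**Lemma VI.1:** Every pair $X$ satisfies

$$d_z(X)\ge p(X)-\Pr[X\text{ meets }R].\tag{5}$$

*Proof:* Let $X=(U,W)$. We may assume $|W|\le1$. For nonempty $I\subseteq N$, let $h(I)$ count the branch edges with both ends in $I$. Branch edges form a forest that connects no two trunk vertices, so

$$h(I)\le|I\setminus R|-\mathbf 1[I\cap R=\emptyset].\tag{6}$$

A destination $v$ has expected degree two. It meets two trunk edges if $v\in R$, and none otherwise. So the expected number of branch edges at $v$ is $2\Pr[v\notin R]$.

Sum this over $v\in U$. Edges inside $U$ are counted twice and edges from $U$ to $W$ once, so together they account for $h(U)+h(U\cup W)$. The remaining branch edges enter $X$. If $t$ denotes the number of trunk arcs entering $X$, we obtain

$$d_z(X)=\mathbb E\big[\,|U\setminus R|-h(U)\,\big]+\mathbb E\big[\,|U\setminus R|-h(U\cup W)+t\,\big].$$

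By (6), the first expectation is at least $1-\Pr[X\text{ meets }R]$. It suffices to show that the second bracket is always at least $1-|W|$.

Let $W=\emptyset$. By (6), the bracket is at least $\mathbf 1[U\cap R=\emptyset]+t$. If $U$ meets $R$, a trunk enters $U$. So the bracket is at least one.

Let $W=\{w\}$. By (6), the bracket is at least

$$\mathbf 1[(U\cup W)\cap R=\emptyset]-\mathbf 1[w\notin R]+t.$$

This can be negative only if $w\notin R$ and $U$ meets $R$. In that case a trunk enters $U$ from a vertex other than $w$, so $t\ge1$ and the bracket is nonnegative. ■

The vector $z$ need not be a fractional $R$-cover for a given outcome $R$. The next lemma shows that it nevertheless pays for an $R$-cover on average.

**Lemma VI.2:** Let $D$ be any digraph on $N\supseteq V$ with nonnegative costs, and let $R$ be any random subset of $N$. If $z\ge0$ satisfies (5) for all pairs, then $\mathbb E\,\phi(R)\le C(z)$.

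*Proof:* We may assume that a cover exists. Otherwise add two vertices to $N\setminus V$, each with arcs of cost $M$ to all of $V$, and put $z=0$ on the new arcs. Condition (5) persists. The result for the larger digraph gives $\mathbb E\min\{\phi(R),M\}\le C(z)$, and we let $M\to\infty$.

*Step 1: A dual solution that does not depend on $R$.* Let $A_0$ be a cheapest cover. Add a vertex $\rho\notin N$. For each $v\in V$ in turn, add an arc $\rho v$ with the least nonnegative cost that does not lower the minimum cost of a cover.

Some cheapest cover $B_v$ then contains $\rho v$. If the cost of $\rho v$ is zero, take $A_0+\rho v$. Otherwise the assertion follows from the minimality of that cost, since only the finitely many covers with multiplicities at most two matter. The minimum never changes, so $A_0$ and all the $B_v$ are cheapest covers in the final digraph.

In that digraph, consider the dual program

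$$\max\Big\{\sum_Xp(X)\,y_X:\ y\ge0,\ \sum_{X:\ a\text{ enters }X}y_X\le C_a\ \text{ for all arcs }a\Big\}.$$

Its feasible region is bounded, because $\rho v$ enters every pair containing $v$. Among its optimal solutions, choose $y$ to maximize $\sum_{X=(U,W)}y_X(2|U|+|W|)^2$. Let $\mathcal L$ be the support of $y$.

Any two members $X,Y$ of $\mathcal L$ whose inner sets intersect are comparable under $\preceq$. Otherwise, move a small equal weight from $X$ and $Y$ to $X\wedge Y$ and $X\vee Y$. By (3) this preserves feasibility and optimality, and by strict convexity it increases the chosen sum.

Call an arc *tight* if its dual constraint holds with equality. By Theorem VI.1 and complementary slackness, $A_0$ and every $B_v$ consist of tight arcs and enter each $X\in\mathcal L$ exactly $p(X)$ times. Taking $v$ in $X$ shows that $p(X)\in\{1,2\}$.

*Step 2: Adding roots one at a time.* We claim that for every $R'\subseteq V$ there is an $R'$-cover $A$, consisting of tight arcs that do not leave $\rho$, such that for all $Y\in\mathcal L$,

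$$\begin{aligned}d_A(Y)&=p(Y)&&\text{if }Y\text{ avoids }R',\\ d_A(Y)&\le p(Y)-1&&\text{if }Y\text{ meets }R'.\end{aligned}\tag{7}$$

For $R'=\emptyset$, take $A_0$. Suppose $A$ is given for $R'$, and a vertex $v$ is to be added. If no member of $\mathcal L$ contains $v$ and avoids $R'$, keep $A$. Otherwise these members form a chain. Let $X=(U,W)$ be the largest.

We construct a multiset $B$ of tight arcs with heads in $U$, none leaving $\rho$, such that:

(a) $d_{B+\rho v}(Y)\ge p(Y)$ for all pairs $Y\preceq X$, with equality if $Y\in\mathcal L$.

(b) The arcs of $B$ entering $X$ are the arcs of $A$ entering $X$, with one removed.

If $p(X)=1$, then $\rho v$ is the only arc of $B_v$ entering $X$. Let $B$ consist of the other arcs of $B_v$ with heads in $U$. Both properties hold.

If $p(X)=2$, then $W=\emptyset$, and each of $A$ and $B_v$ has exactly two arcs entering $U$. Form a digraph on $U\cup\{t_1,t_2\}$ from the disjoint union of the arcs of $A$ and of $B_v$ with heads in $U$. Move the tails of the two entering arcs of $A$ to $t_1$, and those of $B_v$ to $t_2$.

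Consider the polyhedron of Theorem VI.1 for this digraph, with $U$ in place of $V$ and $U\cup\{t_1,t_2\}$ in place of $N$. It contains the vector that equals $\frac12$ on every arc. To see this, let $(U',W')$ be a pair with $|W'|\le1$:

- If $W'\subseteq U$, then each of $A$ and $B_v$ meets the requirement, since $U$ avoids $R'$.
- If $W'=\{t_1\}$, then at least two arcs from $B_v$ enter the pair.
- If $W'=\{t_2\}$, then at least two arcs from $A$ enter the pair.

This vector satisfies with equality the constraints of $(U,\{t_1\})$, of $(U,\{t_2\})$, and of all $Y\in\mathcal L$ with $Y\preceq X$. Write it as a convex combination of integer points of the polyhedron, and choose one that uses the copy of $\rho v$. The same equalities hold at this point. So it has exactly one arc leaving $t_2$, namely $\rho v$, and exactly one leaving $t_1$. Restoring the tails and deleting $\rho v$ gives a multiset $B$ with (a) and (b).

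In both cases, obtain $A'$ from $A$ by replacing the arcs with heads in $U$ by $B$.

We first show that $A'$ is an $(R'\cup\{v\})$-cover. Let $Y$ avoid $R'\cup\{v\}$. If $Y$ avoids $U$, its entering arcs are unchanged. Otherwise we have three estimates:

- $d_{A'}(X\wedge Y)\ge p(X\wedge Y)$ by (a), because $X\wedge Y$ does not contain $v$.
- $d_{A'}(X\vee Y)\ge p(X\vee Y)-1$. Indeed, $X\vee Y$ avoids $R'$, so $A$ meets its requirement. An arc with head in $U$ that enters $X\vee Y$ also enters $X$, and by (b) at most one such arc was lost.
- $d_{A'}(X)=p(X)-1$ by (b).

Substituting these into (3) gives $d_{A'}(Y)\ge p(Y)$.

We next check (7) for $A'$ and $R'\cup\{v\}$. Let $Y\in\mathcal L$. If $Y$ avoids $U$, nothing changes. If $Y\preceq X$, use (a). Otherwise $Y$ is strictly larger than $X$, and so it meets $R'$ by the choice of $X$. Every arc with head in $U$ that enters $Y$ also enters $X$. Hence (b) gives $d_{A'}(Y)\le d_A(Y)\le p(Y)-1$. This proves the claim.

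*Step 3: Averaging.* Apply the claim with $R'=R\cap V$. The arcs of $A$ belong to $D$ and are tight, so

$$\phi(R)\le C(A)=\sum_{X\in\mathcal L}y_X\,d_A(X)\le\sum_{X\in\mathcal L}y_X\big(p(X)-\mathbf 1[X\text{ meets }R]\big).$$

Taking expectations, and using (5) and dual feasibility,

$$\mathbb E\,\phi(R)\le\sum_{X\in\mathcal L}y_X\,d_z(X)\le C(z).\qquad■$$

We can now prove Theorem II.1. Lemmas VI.1 and VI.2, together with (4), give

$$\mathbb E\,[\,C(L)+2\phi(R)\,]\le4\,C(x)-\mathbb E\,C(L)\le4\,C(x).$$

Compute a cheapest $R(T)$-cover for every forest $T$ in the decomposition, and keep the forest that minimizes $C(L(T))+2\phi(R(T))$. Let $H$ be the simple undirected graph on $S\cup V$ underlying its cover. Then $T,H\subseteq G_x$, and the required cost bound holds.

Finally, suppose a component $U$ of $H-w$ avoided $R(T)$. Since $S\subseteq R(T)$, we would have $U\subseteq V$. Then $(U,\{w\})$ would be a pair of requirement one that avoids $R(T)$ and is entered by no arc of the cover, a contradiction. Hence $H$ is 2-rooted at $R(T)$. ■
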